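# Trimmed Convex Risk Minimization: The Trade-off between Discarded Examples and Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex loss can be made resistant to outliers by trimming, that is, by minimizing the sum of all but the $k$ largest of $n$ losses. Least trimmed squares and trimmed likelihood are the classical cases. The trimmed problem is NP-hard, and known efficient algorithms need a model of the data, a special loss, or an optimum of zero. We determine how well it can be approximated for arbitrary non-negative convex losses in $d$ dimensions when the algorithm may discard $s>k$ examples. For every fixed $\varepsilon$, a loss within $1+\varepsilon$ of the optimum can be reached with $s=k+O(dk/t)$ in time $e^t$ times a polynomial. In the first-order oracle model this trade-off is optimal for $s\ge\max\{2k,d\}$, up to the constant in the exponent, even if any finite loss ratio is allowed. We also remove the factor $1+\varepsilon$. A deterministic polynomial-time algorithm matches the optimum to any additive accuracy with $s=2k(d+1)+1$. For least trimmed squares, the optimum can be matched exactly in polynomial time with $s=O(k+dk/\log(nd))$.

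## 1 Introduction

The standard way to fit a model is to minimize a sum of convex losses $f_1,\dots,f_n$, one per example. A single bad example can move the minimizer arbitrarily far. An old remedy is to let the fit ignore the $k$ examples it explains worst [1]. Over a convex set $\mathcal W\subseteq\mathbb R^d$, the task becomes

$$
\mathrm{OPT}_k=\min_{w\in\mathcal W}L_k(w),\qquad L_k(w)=\min_{|K|\le k}\ \sum_{i\notin K}f_i(w). \tag{1}
$$

With squared residuals this is least trimmed squares (LTS). Other choices give trimmed versions of logistic regression, quantile regression and support vector machines.

The choice of $K$ makes (1) non-convex. Even deciding whether $\mathrm{OPT}_k=0$ is NP-hard, so no finite approximation ratio is possible with exactly $k$ discards unless P = NP. The natural relaxation lets the algorithm discard $s>k$ examples and compares $L_s(w)$ with $\mathrm{OPT}_k$. When $\mathrm{OPT}_k=0$, the losses act as constraints, and Helly's theorem leads to $s=(d+1)k$. When the optimum is positive, it may be a sum of many small terms, and no single example has to satisfy anything. To our knowledge, no polynomial-time guarantee with a constant loss ratio was known for general convex losses in this case.

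Our results make no statistical assumption on the inliers or the outliers.

1. **An algorithm for every convex loss.** For fixed $\varepsilon$ and any $1\le t\le dk$, we reach loss ratio $1+\varepsilon$ with $k+O(dk/t)$ discards in time $e^t$ times a polynomial (Theorem 4). In polynomial time this gives $O(k+dk/\log(nd))$ discards.

2. **A matching lower bound.** For $s\ge\max\{2k,d\}$, an algorithm that accesses the losses through values and subgradients needs $e^{\Omega(dk/s)}$ queries to reach any finite ratio (Theorem 5). The bound is unconditional and holds for randomized algorithms. It fixes the query complexity at $e^{\Theta(dk/s)}$, up to polynomial factors (Corollary 6).

3. **Ratio one.** With $2k(d+1)+1$ discards, a deterministic polynomial-time algorithm matches the optimum for every convex loss (Theorem 9). For LTS, ratio one and the logarithmic saving are achieved together, by a version of RANSAC (Theorem 10).

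The lower bound uses instances with optimum zero. So in this model, approximating a positive optimum is no harder than finding an exact fit, up to the constant in the exponent.

## 2 Related work

**Trimmed estimators.** Rousseeuw introduced LTS [1], and trimmed likelihood extends it to other models [2]. Mount et al. give exact and approximate LTS algorithms with running time exponential in $d$ [3]. Branch-and-bound methods are also available [4]. Efficient methods, such as iterative trimming [5] and robust gradient estimation [6, 7], are analysed under distributional or regularity assumptions on the inliers.

**Optimum zero.** Minimizing the number of violated linear relations is NP-hard to approximate within any constant [8, 9], and can be approximated within $d+1$ [9]. Berman and Karpinski obtain $O(d/\log d)$ for linear equations [10], which is the best bound we know. The device of resampling until no outlier is drawn appears in RANSAC [11] and in learning with malicious errors [12]. For convex constraints, the solution on a clean sample violates few of the remaining constraints [13, 14].

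**Worst-case guarantees with extra discards.** Bhaskara and Kumar obtain such guarantees for low-rank approximation, and ask for guarantees for RANSAC-type methods on other problems with outliers [15]. Gao et al. treat minimum-volume ellipsoids [16]. The closest work is that of In, Li, Woodruff and Wu [17]. They build coresets for (1) by setting aside $\tilde O(kT/\varepsilon)$ examples, where $T$ is the total sensitivity. For least squares $T\le d+1$, and discarding those examples gives ratio $1+\varepsilon$. This route requires small total sensitivity, which fails already for logistic regression [18].

**Sources of the techniques.** Blocks of examples underlie median-of-means methods [19], and Szolnoky uses them to bound a row-trimmed low-rank error from below [20]. Lemma 2 is a version of the expected-shortfall certificate of Ramponi and Campi [21] that needs no non-degeneracy assumption. Theorem 5 uses the hidden-set method of oracle lower bounds, as in [22].

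Clipping gradients in a data-dependent norm goes back to bounded-influence regression [23]. Our rule for choosing the norm is a variant of radial isotropy [24], which has been used for subspace recovery [25] and approximate centerpoints [26]. Theorem 10 combines a leave-one-out argument in the style of Forster and Warmuth [27] with the reverse martingale argument of Aden-Ali et al. [28].

**Table 1.** Worst-case guarantees for (1). Theorems 4 and 9 also have an additive error $\eta$, at a cost polynomial in $\log(1/\eta)$.

| Method | Losses | Loss ratio | Discards | Time |
|---|---|---|---|---|
| Exact LTS [3] | squared | $1$ | $k$ | $n^{O(d)}$ |
| Amaldi, Kann [9] | linear relations | optimum zero only | $(d+1)k$ | polynomial |
| Berman, Karpinski [10] | linear equations | optimum zero only | $O(dk/\log d)$ | polynomial |
| Implicit in [17] | squared | $1+\varepsilon$ | $\tilde O(dk/\varepsilon)$ | polynomial |
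| **Theorem 4** | **any convex** | $1+\varepsilon$ | $k+O_\varepsilon(dk/t)$ | $e^t\cdot$ polynomial |
| **Theorem 9** | **any convex** | $1$ | $2k(d+1)+1$ | polynomial |
| **Theorem 10** | squared | $1$ | $O(k+dk/\log(nd))$ | polynomial |

## 3 Problem formulation

**Notation.** For a non-negative vector $z$, let $\operatorname{trim}_s(z)$ be the sum of its entries after the $s$ largest are deleted. It is zero if none remain. If $\mu$ is the $s$-th largest entry, then

$$
\operatorname{trim}_s(z)=\sum_i\min\{z_i,\mu\}-s\mu. \tag{2}
$$

Assume $1\le k\le n/2$. Fix an optimal pair $(w^*,K^*)$ in (1) with $|K^*|=k$, and let $\mathcal I=[n]\setminus K^*$ be the set of *inliers*. For every $w$ and $s$,

$$
L_{k+s}(w)\le\operatorname{trim}_s\big((f_i(w))_{i\in\mathcal I}\big). \tag{3}
$$

We write $x_+=\max\{x,0\}$.

**Losses and access.** Each $f_i:\mathbb R^d\to[0,\infty)$ is convex. The domain $\mathcal W$ is a compact convex subset of the unit ball, given by a separation oracle. Any bounded domain can be rescaled to this form. A *query* names an index $i$ and a point $w\in\mathcal W$, and returns $f_i(w)$ with one subgradient.

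We are given $\Lambda\ge2$ such that $\mathcal W$ contains a ball of radius $1/\Lambda$, and all loss values and subgradient norms on $\mathcal W$ are at most $\Lambda$. This number affects only the running time, through $\log\Lambda$.

**Cost.** We count oracle calls, random draws and arithmetic operations on real numbers, including square roots.

**Problem.** Given an accuracy $\eta\in(0,1]$, an *$(s,\alpha)$-solution* is a point $w\in\mathcal W$ with

$$
L_s(w)\le\alpha\,\mathrm{OPT}_k+\eta .
$$

For example, suppose an adversary replaces $k$ examples of a training set. An $(s,\alpha)$-solution then fits all but $s+k$ of the original examples with total loss at most $\alpha$ times the uncorrupted optimum, plus $\eta$.

Both of our general algorithms use the following form of the ellipsoid method.

**Lemma 1 (Cutting planes).** *Let $\Phi:\mathcal W\to[0,U]$ be convex and continuous, and let $0<\zeta\le U$. Suppose that for each $w\in\mathcal W$ we can compute an affine function $\ell_w$ with $\ell_w\le\Phi+\zeta$ on $\mathcal W$. Then within $O(d^2\log(\Lambda U/\zeta))$ steps, the ellipsoid method visits a point $w\in\mathcal W$ with $\ell_w(w)\le\min\Phi+2\zeta$. It needs no other access to $\Phi$.*

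How small can $s$ be for a given running time, and when can $\alpha$ equal one? Section 4 gives the upper bound on $s$, and Section 5 the lower bound. Section 6 reaches $\alpha=1$ for all convex losses, and Section 7 strengthens this for least squares. The appendix contains all proofs.

## 4 Random blocks control any trimmed convex loss

A random sample at rate about $t/k$ misses every outlier with probability about $e^{-t}$. So we can afford to wait for a clean sample. The difficulty is to transfer a fit from that sample to all the inliers. Uniform convergence is unavailable, because convex functions have unbounded complexity even in the plane.

We divide the sample into blocks and minimize the sum of the *largest* block losses, leaving out a few of the smallest. This objective is convex. The omitted blocks, apart from at most $d+2$ of them, have no effect on its minimizer, so they behave like held-out data.

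**Lemma 2 (Some blocks are redundant).** *Let $F_1,\dots,F_{N+1}:\mathbb R^d\to\mathbb R$ be convex, let $1\le b\le N$ be an integer, and let $\rho>0$. Write $T(w)$ for the sum of the $b$ largest values $F_j(w)$, and $T_j(w)$ for the same sum when $F_j$ is left out. Let $\bar w$ and $w_j$ be the unique minimizers over $\mathcal W$ of $T+\rho\|\cdot\|^2$ and $T_j+\rho\|\cdot\|^2$. Then at least $N+1-b-(d+2)$ indices $j$ satisfy*

$$
w_j=\bar w\qquad\text{and}\qquad F_j(\bar w)\le T(\bar w)/b .
$$

By symmetry, Lemma 2 shows that a fresh block has small loss with probability bounded away from zero. This weak conclusion is enough. If the trimmed loss were large, it would be spread over many examples, and almost every block would collect its share.

**Lemma 3 (From blocks to trimmed sums).** *Let $z$ be a non-negative vector, and let $G$ contain each index independently with probability $q>0$. Suppose that $\Pr[\sum_{i\in G}z_i\le\tau]\ge\delta$, where $0<\delta<1$. Then for every $M\ge1$ and every integer $s\ge(M+1)\ln(1/\delta)/q$,*

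$$
\operatorname{trim}_s(z)\le\Big(1+\frac1M\Big)\frac{\tau}{q}.
$$

The algorithm takes $\varepsilon\in(0,1]$ and $1\le t\le dk$, and sets

$$
M=\lceil 8/\varepsilon\rceil,\qquad N=M(d+2)-1,\qquad b=(M-2)(d+2),
$$

$$
q=\frac{t}{t+Nk},\qquad \rho=\frac{q\eta}{4},\qquad s=k+\Big\lceil\frac{(M+1)\ln(2M^2)}{q}\Big\rceil .
$$

**Step 1. Sample.** Draw $N$ independent blocks $G_1,\dots,G_N\subseteq[n]$. Each contains each example independently with probability $q$. Put $F_j=\sum_{i\in G_j}f_i$.

**Step 2. Fit.** Minimize the sum of the $b$ largest $F_j(w)$ plus $\rho\|w\|^2$ over $\mathcal W$, to additive accuracy $\rho\eta^2/(2n\Lambda)^2$.

**Step 3. Repeat.** Run Steps 1 and 2 independently $\lceil6M^2e^t\rceil$ times. Return the fit with the smallest $L_s$.

**Theorem 4 (Upper bound).** *With probability at least $0.9$, the algorithm returns an $(s,1+\varepsilon)$-solution, where*

$$
s=k+O\Big(\frac{\log(2/\varepsilon)}{\varepsilon^2}\cdot\frac{dk}{t}\Big).
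$$

*Its running time is $e^t\cdot\mathrm{poly}(n,d,1/\varepsilon,\log(\Lambda/\eta))$.*

For fixed $\varepsilon$, taking $t$ of order $\min\{dk,\log(nd)\}$ gives polynomial time and $O(k+dk/\log(nd))$ discards. Taking $t=d$ gives $O(k)$ discards in time $e^d$ times a polynomial.

## 5 No oracle algorithm does better

To show that the factor $d/t$ is needed, we give each coordinate several copies of the loss $|w_j|$. Discarding these losses allows $w$ to be non-zero on a few coordinates. A further loss, repeated too often to be discarded, asks that every large set of coordinates carry some mass. We waive this demand for sets that miss a hidden set $J$. A solution supported on $J$ then has trimmed loss zero, but a query detects the waiver only by guessing a superset of $J$.

**Theorem 5 (Lower bound).** *Let $s\ge k$ and $n\ge9s+d+1$, and suppose that*

$$
h=\min\Big\{k,\Big\lfloor\frac{dk}{4s}\Big\rfloor\Big\}\ge1 .
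$$

*For every randomized algorithm making at most $Q$ queries, there is an instance on the unit ball with $\Lambda=2\sqrt d$ and $\mathrm{OPT}_k=0$ on which its output $\hat w$ satisfies*

$$
\Pr\big[L_s(\hat w)<1/\sqrt d\,\big]\le(Q+1)\,2^{-h}.
$$

The optimum is zero, so the bound applies to every finite ratio $\alpha$. In particular, if $k>\log_2(2Q+2)$, success with probability $1/2$ requires

$$
s\ge\frac{dk}{4\log_2(4Q+4)} .
$$

**Corollary 6 (The trade-off).** *Fix $\varepsilon\in(0,1]$ and let $d$ be sufficiently large in terms of $\varepsilon$. Let $s\ge\max\{2k,d\}$, $n\ge11s$, $\Lambda\ge2\sqrt d$ and $\eta<1/\sqrt d$. The number of queries needed to find an $(s,1+\varepsilon)$-solution with probability $0.9$ lies between*

$$
2^{\lfloor dk/(4s)\rfloor-1}-1\qquad\text{and}\qquad e^{O_\varepsilon(dk/s)}\cdot\mathrm{poly}(n,d,\log(\Lambda/\eta)).
$$

## 6 Clipping removes the loss in the objective

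The factor $1+\varepsilon$ in Theorem 4 comes from sampling. To avoid it, we use every example. At a given point $w$ we construct an affine function that lies below $L_k$ everywhere, up to a negligible error, and is at least $L_s$ at $w$. Such a function yields a valid cutting plane whichever examples are the outliers.

The construction sums the tangent planes of the losses after clipping them in a suitable norm. The sum includes the outliers, and their contribution must be paid for. We pay with the weight clipped from the other examples. This works in every direction if the removed weight is isotropic.

Let $a_1,\dots,a_n\in\mathbb R^D$ and $\rho>0$. For an invertible $D\times D$ matrix $A$, define

$$
y_i=Aa_i,\qquad \theta_i=\frac1{\max\{1,\|y_i\|\}},\qquad S(A)=\sum_{i:\,\|y_i\|>1}(1-\theta_i)\frac{y_iy_i^\top}{\|y_i\|^2}+\rho^2AA^\top .
$$

Call $A$ *balanced* if $2kI\preceq S(A)\preceq(2k+1/D)I$.

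**Lemma 7 (Balanced clipping).** *If $A$ is balanced, then $\sum_i(1-\theta_i)\le2kD+1$. Moreover, for every $x\in\mathbb R^D$ and every $K$ with $|K|\le k$,*

$$
\sum_{i=1}^n\theta_i\langle a_i,x\rangle\le\sum_{i\notin K}\langle a_i,x\rangle_++\rho\sqrt{2k+1}\,\|x\| .
$$

The term $\rho^2AA^\top$ ensures that a balanced matrix exists without any general position assumption. Making $\rho$ small is cheap.

**Proposition 8 (Computing the norm).** *Suppose that $\|a_i\|\le\Gamma$ for all $i$, and that $\rho\le\Gamma$. A balanced matrix can be computed deterministically in $O(nkD^3\log(2k\Gamma/\rho))$ steps of $O(nD^2+D^3)$ operations each.*

We apply these results with $D=d+1$, where $a_i$ consists of the value and a subgradient of $f_i$ at the current point.

**Theorem 9 (Ratio one).** *A deterministic algorithm running in time $\mathrm{poly}(n,d,\log(\Lambda/\eta))$ returns $w\in\mathcal W$ with*

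$$
L_{2k(d+1)+1}(w)\le\mathrm{OPT}_k+\eta .
$$

The output also certifies a lower bound on the NP-hard optimum, namely $L_{2k(d+1)+1}(w)-\eta$.

For constructions of such affine lower bounds, the number of discards is within about a factor of two of the best possible. Take a simplex and $k$ copies of the absolute value of each barycentric coordinate. Then $L_k$ vanishes at every vertex, so every affine lower bound is non-positive at the centre. Yet $L_s$ is positive at the centre for all $s<k(d+1)$.

## 7 Least trimmed squares gets both gains

Now let $f_i(w)=(y_i-\langle x_i,w\rangle)^2$ for arbitrary data $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, and minimize over all of $\mathbb R^d$. Blocks are unnecessary here. Adding an example to a least squares fit shrinks its residual by exactly the factor $1-h$, where $h$ is its leverage. In a trimmed sum, this gap can be paid for with $2h$ additional discards, and leverages sum to at most $d$.

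For $t\ge1$, set

$$
m=\Big\lceil\frac{tn}{4k}\Big\rceil,\qquad s=k+1+\Big\lceil\frac{8k}{t}\big(3d+4\ln(4n+4)\big)\Big\rceil .
$$

Draw $2m$ examples uniformly with replacement and fit ordinary least squares, taking the solution of minimum norm. Repeat this $\lceil6(n+1)e^{t+2}\rceil$ times, and return the fit with the smallest $L_s$.

**Theorem 10 (Least trimmed squares).** *On every data set, with probability at least $0.9$, the returned vector satisfies $L_s(w)\le\mathrm{OPT}_k$. The running time is $e^t\cdot\mathrm{poly}(n,d,t)$.*

There is no additive error and no dependence on the scale or conditioning of the data. With $t$ of order $\log(nd)$, the time is polynomial and $s=O(k+dk/\log(nd))$. This extends the bound of [10] from exact fits to arbitrary noise.

## 8 Conclusion

Trimmed risk minimization with an arbitrary convex loss can be approximated with $s\ge\max\{2k,d\}$ discards in time $e^{O(dk/s)}$ times a polynomial, and no first-order oracle algorithm improves the order of the exponent. With $2k(d+1)+1$ discards, the optimum can be matched deterministically.

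The lower bound concerns oracle access, so it does not exclude better algorithms for a specific, explicitly given loss. We obtain ratio one together with the logarithmic saving only for least squares. Whether both are possible for all convex losses remains open, as does the best dependence on $\varepsilon$ in Theorem 4.

# Supplementary Materials

## A Proof of Lemma 1

We use the standard fact that half of an ellipsoid, cut through its centre, lies in an explicitly computable ellipsoid whose volume is at most $e^{-1/(2(d+1))}$ times as large.

Start from the unit ball, and let $w$ be the current centre. If $w\notin\mathcal W$, cut with the separation oracle. This removes no point of $\mathcal W$. If $w\in\mathcal W$ and $\ell_w$ is constant, then $\ell_w(w)\le\min\Phi+\zeta$ and we stop. Otherwise keep the half $\{w':\ell_w(w')\le\ell_w(w)\}$.

Let $w^\circ$ minimize $\Phi$, put $\beta=\zeta/U$, and let $\mathcal G=(1-\beta)w^\circ+\beta\mathcal W$. By convexity, $\Phi\le\min\Phi+\zeta$ on $\mathcal G$. The volume of $\mathcal G$ is at least $(\beta/\Lambda)^d$ times that of the unit ball. So after more than $2d(d+1)\ln(\Lambda/\beta)$ steps, some $w'\in\mathcal G$ has been cut off. This happened at a centre $w\in\mathcal W$, where

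$$
\ell_w(w)<\ell_w(w')\le\Phi(w')+\zeta\le\min\Phi+2\zeta .\qquad\blacksquare
$$

## B Proof of Lemma 2

Let $P=\{\lambda\in[0,1]^{N+1}:\sum_j\lambda_j=b\}$, so that $T(w)=\max_{\lambda\in P}\sum_j\lambda_jF_j(w)$. The function $\sum_j\lambda_jF_j(w)+\rho\|w\|^2$ is continuous, convex in $w$ and affine in $\lambda$. By the minimax theorem it has a saddle point on $\mathcal W\times P$, whose first component must be $\bar w$. Hence some $\lambda\in P$ satisfies

$$
\sum_j\lambda_jF_j(\bar w)=T(\bar w), \tag{4}
$$

and $\bar w$ minimizes $\sum_j\lambda_jF_j+\rho\|\cdot\|^2$ over $\mathcal W$. The first-order optimality condition gives subgradients $g_j\in\partial F_j(\bar w)$ with

$$
\Big\langle\sum_j\lambda_jg_j+2\rho\bar w,\ w-\bar w\Big\rangle\ge0\qquad\text{for all }w\in\mathcal W. \tag{5}
$$

Consider the points of $[0,1]^{N+1}$ that give the same value as $\lambda$ to the vector

$$
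\sum_j\lambda_j\big(1,F_j(\bar w),g_j\big)\in\mathbb R^{d+2}.
$$

They form a non-empty polytope inside $P$, and all of them satisfy (4) and (5). Replace $\lambda$ by a vertex of this polytope. At most $d+2$ of its coordinates lie strictly between 0 and 1, and at most $b$ equal 1. So at least $N+1-b-(d+2)$ coordinates are zero.

Fix $j$ with $\lambda_j=0$. For every $w\in\mathcal W$,

$$
\begin{aligned}
T_j(w)+\rho\|w\|^2&\ge\sum_i\lambda_iF_i(w)+\rho\|w\|^2\\
&\ge\sum_i\lambda_iF_i(\bar w)+\rho\|\bar w\|^2\\
&\ge T_j(\bar w)+\rho\|\bar w\|^2 .
\end{aligned}
$$

The first step uses $\lambda_j=0$. The second uses (5) and convexity. The third uses (4) and $T\ge T_j$. Uniqueness now gives $w_j=\bar w$.

Finally, $F_j(\bar w)\le F_i(\bar w)$ whenever $\lambda_i>0$. Otherwise, moving weight from $i$ to $j$ would raise the left side of (4) above its maximum. Averaging over $i$ with weights $\lambda_i/b$ gives $F_j(\bar w)\le T(\bar w)/b$. $\blacksquare$

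## C Proof of Lemma 3

We may assume $\operatorname{trim}_s(z)>0$. Then the $s$-th largest entry $\mu$ exists and is positive. Put $v_i=\min\{z_i/\mu,1\}$. By (2),

$$
\sum_iv_i=\operatorname{trim}_s(z)/\mu+s .
$$

For $v\in[0,1]$, convexity and $e^{-1/M}\le M/(M+1)$ give $e^{-v/M}\le1-v/(M+1)$. Therefore

$$
\delta e^{-\tau/(M\mu)}\le\mathbb E\exp\Big(-\frac1M\sum_{i\in G}v_i\Big)\le\prod_i\Big(1-\frac{qv_i}{M+1}\Big)\le\exp\Big(-\frac{q}{M+1}\sum_iv_i\Big).
$$

Taking logarithms yields

$$
\frac{\operatorname{trim}_s(z)}{\mu}+s\le\frac{(M+1)\ln(1/\delta)}{q}+\frac{(M+1)\tau}{Mq\mu}.
$$

The first term on the right is at most $s$, and the claim follows. $\blacksquare$

## D Proof of Theorem 4

We first analyse one trial in which Step 2 is solved exactly.

**Clean blocks.** All $N$ blocks avoid $K^*$ with probability

$$
(1-q)^{Nk}=\Big(1+\frac t{Nk}\Big)^{-Nk}\ge e^{-t}.
$$

Condition on this event. The blocks are then independent samples of $\mathcal I$ at rate $q$. For the analysis, draw one more such block $G_{N+1}$. In the notation of Lemma 2, the trial returns $w_{N+1}$, which is independent of $G_{N+1}$.

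**A fresh block is light with constant probability.** The non-negative variable $X=\sum_{j\le N+1}F_j(w^*)$ has mean $(N+1)q\,\mathrm{OPT}_k$. By Markov's inequality, the event

$$
\mathcal E=\Big\{X\le\frac{M}{M-1}(N+1)q\,\mathrm{OPT}_k\Big\}
$$

has probability at least $1/M$. This also holds when $\mathrm{OPT}_k=0$, since then $X=0$.

The losses are non-negative and $\|w^*\|\le1$, so $T(\bar w)\le T(w^*)+\rho\le X+\rho$. Also $(N+1)/b=M/(M-2)$. On $\mathcal E$ we therefore have

$$
\frac{T(\bar w)}b\le\tau:=\frac{M^2}{(M-1)(M-2)}\,q\,\mathrm{OPT}_k+\rho .
$$

Our parameters satisfy $N+1-b-(d+2)=(N+1)/M$. By Lemma 2, on $\mathcal E$ at least a $1/M$ fraction of the indices $j$ have $F_j(w_j)\le\tau$. The blocks are exchangeable and $\tau$ is deterministic, so

$$
\Pr\big[F_{N+1}(w_{N+1})\le\tau\big]=\frac{\mathbb E\,|\{j:F_j(w_j)\le\tau\}|}{N+1}\ge\frac1{M^2}.
$$

**The trimmed loss.** Put $\delta=1/(2M^2)$. Let $\pi$ be the conditional probability that $F_{N+1}(w_{N+1})\le\tau$, given the first $N$ blocks. Then $2\delta\le\mathbb E\pi\le\delta+\Pr[\pi\ge\delta]$. So $\pi\ge\delta$ with probability at least $\delta$.

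When $\pi\ge\delta$, apply Lemma 3 to $z=(f_i(w_{N+1}))_{i\in\mathcal I}$ with $s-k$ deletions. Together with (3), this gives

$$
L_s(w_{N+1})\le\frac{M(M+1)}{(M-1)(M-2)}\,\mathrm{OPT}_k+\frac{2\rho}q\le(1+\varepsilon)\mathrm{OPT}_k+\frac\eta2 .
$$

The last step uses $\frac{4M-2}{(M-1)(M-2)}\le\frac8M\le\varepsilon$, which holds for $M\ge8$.

**Approximate minimization.** The objective of Step 2 is convex and takes values in $[0,Nn\Lambda+\rho]$. Adding $2\rho w$ to the subgradients of the $b$ largest blocks gives a subgradient. So Lemma 1, applied to tangent planes, reaches the required accuracy in polynomial time.

By strong convexity, the computed point $\hat w$ satisfies $\rho\|\hat w-w_{N+1}\|^2\le\rho\eta^2/(2n\Lambda)^2$. The function $L_s$ is a minimum of functions that are $n\Lambda$-Lipschitz on $\mathcal W$. Hence $L_s(\hat w)\le L_s(w_{N+1})+\eta/2$.

**Repetition.** Each trial succeeds with probability at least $e^{-t}/(2M^2)$. All trials fail with probability at most $e^{-3}<0.1$. Finally, $t\le dk\le Nk$ gives $1/q\le2Nk/t=O(Mdk/t)$, which proves the bound on $s$. $\blacksquare$

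## E Proof of Theorem 5

Put $c=\lfloor k/h\rfloor$ and $u=\lfloor s/c\rfloor$. Since $s\ge k$, we have $h\le d/4$. Since $c\ge k/(2h)$, we have $u\le2hs/k\le d/2$.

**The instances.** Let $\mathcal B$ be the family of subsets of $[d]$ of size $d-u$. For $J\subseteq[d]$ with $|J|=h$, define

$$
g_J(w)=\max_{B\in\mathcal B,\ B\cap J\ne\emptyset}\Big(\frac1{\sqrt h}-\sum_{j\in B}w_j\Big)_+ .
$$

Define $g_0$ by the same formula with the maximum over all of $\mathcal B$. These functions are convex and non-negative. On the unit ball, their values and subgradient norms are at most $2\sqrt d$.

Instance $J$ consists of $c$ copies of $|w_j|$ for each $j\in[d]$, then $s+1$ copies of $g_J$, and then zero losses up to a total of $n$. There is room for these losses. If $h=k$, then $cd=d$. Otherwise $h\ge dk/(8s)$, and so $cd\le8s$.

Let $w$ equal $1/\sqrt h$ on $J$ and zero elsewhere. Then $\|w\|=1$ and $g_J(w)=0$. Only $ch\le k$ losses are non-zero at $w$, so $\mathrm{OPT}_k=0$.

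**The oracle.** Let $B(w)$ index the $d-u$ smallest coordinates of $w$, with ties broken by index. This set attains the maximum in $g_0(w)$. The oracle for $g_0$ returns the subgradient $-\mathbf 1_{B(w)}$ if $g_0(w)>0$, and zero otherwise.

If $B(w)\cap J\ne\emptyset$, then $g_J(w)=g_0(w)$ and the same vector is a subgradient of $g_J$. In that case the oracle for $g_J$ gives the same answer. Otherwise it returns the value and any subgradient. Answers for the other losses do not depend on $J$.

**The hidden set is not found.** Fix the random choices of the algorithm, and run it for at most $Q$ queries with $g_0$ in place of $g_J$. This determines the query points and an output $\hat w$. Choose $J$ uniformly. For each of these at most $Q+1$ points $w$,

$$
\Pr[B(w)\cap J=\emptyset]=\binom uh\Big/\binom dh\le(u/d)^h\le2^{-h}.
$$

So with probability at least $1-(Q+1)2^{-h}$, the run on instance $J$ is identical, and its output satisfies $g_J(\hat w)=g_0(\hat w)$.

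In that event, discard any $s$ losses. At least one copy of $g_J$ remains. At most $u$ coordinates lose all their copies, so some $B\in\mathcal B$ consists of coordinates that keep one. The remaining loss is at least

$$
g_0(\hat w)+\sum_{j\in B}|\hat w_j|\ge\frac1{\sqrt h}-\sum_{j\in B}\hat w_j+\sum_{j\in B}|\hat w_j|\ge\frac1{\sqrt d}.
$$

Averaging over the random choices of the algorithm shows that some fixed $J$ has the claimed property. $\blacksquare$

## F Proof of Corollary 6

Since $s\ge d$, we have $h=\lfloor dk/(4s)\rfloor$ and $n\ge9s+d+1$. If $h=0$, the lower bound is trivial. Otherwise Theorem 5 gives $(Q+1)2^{-h}\ge0.9$, and the lower bound follows.

For the upper bound, let $C_\varepsilon$ be such that Theorem 4 uses at most $k+C_\varepsilon dk/t$ discards. Take $t=\max\{1,2C_\varepsilon dk/s\}$. If $d\ge2C_\varepsilon$, then $t\le dk$. The number of discards is at most $k+s/2\le s$. $\blacksquare$

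## G Proof of Lemma 7

Taking traces gives $\sum_i(1-\theta_i)\le\operatorname{tr}S(A)\le2kD+1$.

The second claim is trivial for $x=0$ and is positively homogeneous in $x$. So we may assume that $x=A^\top z$ with $\|z\|=1$. Put $p_i=\langle a_i,x\rangle=\langle y_i,z\rangle$ and $r_i=\|y_i\|$. Write $p_i=c_ir_i$ with $c_i\in[-1,1]$. We claim that

$$
\theta_ip_i+(1-\theta_i)c_i^2\le\min\{2,(p_i)_+\}. \tag{6}
$$

If $r_i\le1$, the left side equals $p_i\le1$, and (6) holds. If $r_i>1$, the left side equals $c_i+(1-1/r_i)c_i^2$. For $c_i\le0$ this is at most $c_i+c_i^2\le0$. For $c_i>0$ it is at most $c_i(2-1/r_i)$. That is at most $2$, and also at most $c_ir_i$, because $2-1/r_i\le r_i$.

Sum (6) over $i$, using the bound $2$ on $K$ and the bound $(p_i)_+$ elsewhere. This gives

$$
\sum_i\theta_ip_i+z^\top S(A)z-\rho^2\|x\|^2\le2k+\sum_{i\notin K}(p_i)_+ .
$$

Balance gives $z^\top S(A)z\ge2k$. It also gives $\rho^2\|x\|^2\le z^\top S(A)z\le2k+1$, and hence $\rho^2\|x\|^2\le\rho\sqrt{2k+1}\,\|x\|$. $\blacksquare$

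## H Proof of Proposition 8

Zero vectors do not affect $S(A)$, so we ignore them. Put $\delta=1/(2D)$ and $\kappa=2k+\delta$. Then $A$ is balanced exactly when $-\delta I\preceq S(A)-\kappa I\preceq\delta I$.

Start from $A=I/\Gamma$. If $A$ is not balanced, symmetric Gaussian elimination finds a unit vector $z$ for which $\xi=z^\top(S(A)-\kappa I)z$ has $|\xi|>\delta$. Update

$$
\sigma=-\frac{\delta\operatorname{sign}\xi}{2(n+\kappa)},\qquad A\leftarrow\Big(I+\big(\sqrt{1+\sigma}-1\big)zz^\top\Big)A .
$$

Here $|\sigma|\le1/2$, so $A$ stays invertible. Each step takes $O(nD^2+D^3)$ operations.

**The potential.** Let $\psi(v)=v+e^{-v}-1$ for $v\ge0$, and $\psi(v)=0$ for $v\le0$. Its derivative $(1-e^{-v})_+$ is 1-Lipschitz, and $\psi'(\ln\|y_i\|)=1-\theta_i$. Define

$$
\Psi(A)=\sum_i\psi\big(\ln\|Aa_i\|\big)+\frac{\rho^2}2\|A\|_F^2-\kappa\ln|\det A| .
$$

**Progress per step.** Let $c_i=\langle y_i,z\rangle/\|y_i\|$. The update changes $\ln\|y_i\|$ by $\Delta_i=\frac12\ln(1+\sigma c_i^2)$. We have $\Delta_i\le\sigma c_i^2/2$ and $|\Delta_i|\le|\sigma|$. So the $i$-th summand changes by at most

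$$
(1-\theta_i)\Delta_i+\frac{\Delta_i^2}2\le\frac\sigma2(1-\theta_i)c_i^2+\frac{\sigma^2}2 .
$$

The Frobenius term changes by $\frac\sigma2\rho^2\|A^\top z\|^2$. The determinant term changes by $-\frac\kappa2\ln(1+\sigma)\le-\frac\kappa2\sigma+\frac\kappa2\sigma^2$. The total change in $\Psi$ is therefore at most

$$
\frac{\sigma\xi}2+\frac{(n+\kappa)\sigma^2}2\le-\frac{\delta^2}{8(n+\kappa)} .
$$

**Number of steps.** Initially $\Psi\le D/2+\kappa D\ln\Gamma$. Since $\psi\ge0$, minimizing the other two terms over the singular values of $A$ shows that always

$$
\Psi\ge\frac{\kappa D}2-\kappa D\ln\frac{\sqrt\kappa}{\rho}.
$$

So $\Psi$ can fall by at most $\kappa D\ln(\sqrt\kappa\,\Gamma/\rho)$. The number of steps is at most $32(n+\kappa)\kappa D^3\ln(\sqrt\kappa\,\Gamma/\rho)$. $\blacksquare$

## I Proof of Theorem 9

Let $s=2k(d+1)+1$ and $\rho=\eta/(6\sqrt{2k+1})$. Given $w\in\mathcal W$, query every loss and form $a_i=(f_i(w),g_i)\in\mathbb R^{d+1}$, where $g_i$ is the returned subgradient. These vectors have norm at most $2\Lambda$. Compute a balanced matrix by Proposition 8, and define

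$$
\ell_w(w')=\sum_i\theta_i\big(f_i(w)+\langle g_i,w'-w\rangle\big).
$$

For $w'\in\mathcal W$, put $x=(1,w'-w)$, so that $\|x\|\le3$. Convexity and non-negativity give $\langle a_i,x\rangle_+\le f_i(w')$. By Lemma 7,

$$
\ell_w(w')\le L_k(w')+\eta/2 .
$$

The numbers $1-\theta_i$ lie in $[0,1]$ and sum to at most $s$. So $\sum_i(1-\theta_i)f_i(w)$ is at most the sum of the $s$ largest losses, and

$$
\ell_w(w)\ge L_s(w).
$$

Apply Lemma 1 with $\Phi=\sum_{i\in\mathcal I}f_i$, $U=n\Lambda$ and $\zeta=\eta/2$. This function is convex, satisfies $\Phi\ge L_k$, and has minimum $\mathrm{OPT}_k$. The algorithm does not need to know it. Some visited point has $L_s(w)\le\ell_w(w)\le\mathrm{OPT}_k+\eta$. Return the visited point of $\mathcal W$ with the smallest $L_s$. $\blacksquare$

## J Proof of Theorem 10

Consider one trial. Since $k\le n/2$, its sample avoids $K^*$ with probability

$$
(1-k/n)^{2m}\ge e^{-4mk/n}\ge e^{-t-2}.
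$$

Condition on this event. The draws $i_1,\dots,i_{2m}$ are then independent and uniform on $\mathcal I$. Write $n'=|\mathcal I|$ and $\sigma_j=(i_1,\dots,i_j)$.

For a sequence $\sigma$, let $w_\sigma$ be its least squares fit, and let $r(\sigma,i)=y_i-\langle x_i,w_\sigma\rangle$. Append example $i$ to $\sigma$ and refit. Let $\tilde r(\sigma,i)$ be the residual of the appended row, and let $h(\sigma,i)\in[0,1]$ be its leverage, that is, its diagonal entry in the hat matrix. Define

$$
Z(\sigma)=\sum_{i\in\mathcal I}\tilde r(\sigma,i)^2,\qquad H(\sigma)=\sum_{i\in\mathcal I}h(\sigma,i).
$$

**Leverage is paid for by discards.** We have $\tilde r(\sigma,i)=(1-h(\sigma,i))\,r(\sigma,i)$, with no rank assumption. Indeed, if the appended label were $\langle x_i,w_\sigma\rangle$, then $w_\sigma$ would remain optimal and the residual would be zero. That residual is an affine function of the appended label, with slope $1-h(\sigma,i)$.

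Since $(1-h)^2\ge1-2h$, it follows that for every $\mu\ge0$,

$$
\min\{\mu,r(\sigma,i)^2\}\le\tilde r(\sigma,i)^2+2\mu\,h(\sigma,i).
$$

Summing and using (2), we obtain for every positive integer $s'\ge2H(\sigma)$,

$$
\operatorname{trim}_{s'}\big((r(\sigma,i)^2)_{i\in\mathcal I}\big)\le Z(\sigma). \tag{7}
$$

**The loss term.** Draw one more inlier $i_{2m+1}$. By exchangeability, $\mathbb E Z(\sigma_{2m})/n'$ is the expected mean squared residual of the fit on $\sigma_{2m+1}$. This is at most the same quantity for $w^*$, which equals $\mathrm{OPT}_k/n'$. So $\mathbb EZ(\sigma_{2m})\le\mathrm{OPT}_k$, and Markov's inequality gives

$$
\Pr\big[Z(\sigma_{2m})\le(1+1/n)\mathrm{OPT}_k\big]\ge\frac1{n+1}. \tag{8}
$$

If $\mathrm{OPT}_k=0$, this event is certain.

**The leverage term.** For $m<j\le2m$, put $h_j=h(\sigma_{j-1},i_j)$ and

$$
p_j=\mathbb E[h_j\mid\sigma_{j-1}]=H(\sigma_{j-1})/n'.
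$$

Adding rows cannot increase the leverage of a row, so $\sum_jp_j\ge mH(\sigma_{2m})/n'$. Since $h_j\in[0,1]$, we have $\mathbb E[e^{-h_j}\mid\sigma_{j-1}]\le e^{-(1-1/e)p_j}$. Iterating gives

$$
\mathbb E\exp\Big((1-1/e)\sum_jp_j-\sum_jh_j\Big)\le1. \tag{9}
$$

Next, let $\mathcal F_j$ be generated by the multiset $\{i_1,\dots,i_j\}$ and the draws $i_{j+1},\dots,i_{2m}$. Every $h_{j'}$ with $j'>j$ is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the draw $i_j$ is a uniform member of the multiset. The leverages of its $j$ rows sum to at most $d$, so $\mathbb E[h_j\mid\mathcal F_j]\le d/m$. Hence $\mathbb E[e^{h_j}\mid\mathcal F_j]\le1+(e-1)d/m$. Conditioning successively for $j=m+1,\dots,2m$ gives

$$
\mathbb E\exp\Big(\sum_jh_j\Big)\le e^{(e-1)d}. \tag{10}
$$

Put $u=\ln(4n+4)$, and apply Markov's inequality to (9) and (10). Except with probability $2e^{-u}=1/(2n+2)$, we have $(1-1/e)\sum_jp_j\le(e-1)d+2u$. This implies

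$$
H(\sigma_{2m})\le\frac{n'}m(3d+4u)\le\frac{4k}t(3d+4u). \tag{11}
$$

**Conclusion.** The event in (8) and the bound (11) hold together with probability at least $1/(2n+2)$. In that case (7) applies with $s'=s-k-1$. By (3),

$$
L_{s-1}(w_{\sigma_{2m}})\le(1+1/n)\mathrm{OPT}_k .
$$

Discarding the largest remaining loss multiplies the sum by at most $1-1/n$. Thus $L_s(w_{\sigma_{2m}})\le\mathrm{OPT}_k$.

Each trial therefore succeeds with probability at least $e^{-t-2}/(2n+2)$. All trials fail with probability at most $e^{-3}<0.1$. Each trial costs one least squares fit on $2m=O(tn)$ rows and one sort. $\blacksquare$
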